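# Dynamic exponents of discrete event chains from random-walk return probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Suwa's discrete event chain reverses its direction only to absorb a residual rate imbalance, and simulations of the cubic-lattice discrete Gaussian (DG) model show large gains over random-site samplers. We determine how far these gains extend as the coupling tends to zero and the screening length $\xi$ diverges. We consider the longest-wavelength structure factor in equilibrium, on a periodic lattice of dimension $d\ge3$ and side $\xi\le L\le\xi^M$, with $M$ arbitrary but fixed. Heat bath needs at least of order $\xi^2$ sweeps to relax it. We prove that the nearest-neighbor event chain needs $\xi^{z+o(1)}$ sweeps, where $z$ is twice the return probability of simple random walk, so that $z\approx0.681$ on the cubic lattice. Its rescaled autocorrelation function tends to a single exponential with an explicit time constant. For each $n$ we construct a finite-range event chain whose exponent is twice the probability of a return after step $2n$. The cubic-lattice values $0.461, 0.370,\ldots$ tend to zero. Cumulative matching with the full window along a Hilbert order needs $O(\log\xi)$ sweeps, and a vanishing fraction of a sweep when $L\ge\xi^{1+1/M}$. The lower bounds also hold for the integrated autocorrelation time. The upper bounds leave open a slow tail of vanishing weight.

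## 1 Introduction

Local Monte Carlo methods slow down when the correlation length $\xi$ of the target distribution grows. A long-wavelength mode typically needs $\xi^z$ sweeps to decorrelate, with a dynamic exponent $z$ near two [1]. Lifting can shorten this time by giving the chain a persistent direction [2, 3], and event-chain methods pass that direction between interacting continuous variables [4, 5].

Suwa recently extended event chains to discrete variables [6]. A finite step leaves a residual imbalance, which either reverses the direction or is transferred to a distant site by cumulative matching. For the DG model with more than two neighbors per site, no nontrivial current that depends only on a bond difference removes the residual [6, Appendix B]. On the cubic lattice, at two couplings and for $L\le128$, the measured autocorrelation time grows slowly with $L$ for nearest-neighbor lifting and has a negative fitted slope with matching. Reference [6] reads these slopes as finite-range effects and gives no asymptotic law.

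The closest rigorous results concern other settings. Bierkens and Roberts derived the scaling limit of a lifted chain for the Curie–Weiss model [7]. For the continuous harmonic ring of $N$ sites, Eberle and Lörler proved a relaxation time of at least order $N^{3/2}$, and of at most order $N^2$ when the active site is refreshed [8]. Horváth, Tóth, and Vető proved diffusive bounds in $d\ge3$ for self-repelling walks, which are closely related to the motion of the active site [9]. We know of no earlier determination of a dynamic exponent for a discrete event chain.

The DG model in $d\ge3$ provides a natural test. Its dual is a Coulomb gas of monopoles, which generate a mass [10]. Göpfert and Mack proved in $d=3$ that the weak-coupling continuum limit is a massive free field [11]. As the coupling decreases, both the residual and the squared mass become exponentially small, and their competition decides the relaxation time.

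Here we resolve this competition. The residual is controlled by the energy of a monopole confined to one site, and the mass by the energy of a monopole on the whole lattice. The ratio of these energies is the escape probability of simple random walk. This fixes the exponent of nearest-neighbor lifting. It also suggests an improvement: averaging the residual over a larger neighborhood gives exact local samplers with arbitrarily small exponents. We further prove that cumulative matching removes the power-law slowing down of the structure factor.

Section 2 defines the samplers, Sec. 3 defines the relaxation time, and Secs. 4 and 5 state and discuss the results. The appendices contain the proofs.

## 2 Local lifting with a smaller residual

### 2.1 Heights, rates, and currents

Let $V=(\mathbb Z/L\mathbb Z)^d$, with $d\ge3$, $N=L^d$, and $D=2d$. Let $P$ be the transition matrix of simple random walk and $\Delta=D(1-P)$. The target is
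$$\pi(h)\propto e^{-Kh\cdot\Delta h}$$
on integer heights modulo a common shift. Brackets denote equilibrium averages. We write $E_i$ and $\operatorname{Var}_i$ for the mean and variance over $h_i$ with the other heights fixed, and $p(t)$ for this conditional law.

Each sampler has a lifted state $(h,i,\epsilon)$ and three events.

1. A move $h_i\to h_i+\epsilon$ has rate $r_i^\epsilon$.
2. A handoff $i\to j$ has rate $[-\epsilon a_{ij}]_++[-\epsilon d_{ij}]_+$.
3. A reversal $\epsilon\to-\epsilon$ has rate $[-\epsilon c'_i]_+$.

Here $a_{ij}=2K(h_j-h_i)$ on bonds and is zero otherwise, and $d_{ij}=-d_{ji}$ is an additional current. The rates satisfy
$$\pi(h)r_i^+(h)=\pi(h+e_i)r_i^-(h+e_i),\qquad b'_i:=r_i^+-r_i^-=\sum_j(a_{ij}+d_{ij})+c'_i, \tag{1}$$
and grow at most linearly in the height range. The process is then nonexplosive and preserves $\mu=\pi/(2N)$ [6, Appendix A]. Its time reversal is the same process with $\epsilon$ flipped.

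Given an imbalance with $E_ib'_i=0$, we define the move rates as in Ref. [6]:
$$G_t=\sum_{u\le t}p(u)b'_i(u),\qquad r_i^+(t)=\frac{G_t}{p(t)},\qquad r_i^-(t)=\frac{G_{t-1}}{p(t)}. \tag{2}$$
Nearest-neighbor lifting has $d_{ij}=0$, $b'=b$, and $c'=c$, where
$$b_i=-2KD(h_i-E_ih_i),\qquad c_i=b_i+2Kg_i=2KE_ig_i,\qquad g=\Delta h.$$
Its residual is of order
$$\delta=e^{-\pi^2/(DK)}.$$

### 2.2 Averaging the residual over successive sublattices

Moves at $i$ cannot absorb $c_i$, because $c_i$ does not depend on $h_i$. Moves at a neighbor $j$, however, can absorb $c_i-E_jc_i$. We iterate this observation.

Fix $n\ge0$ and take $L>4n+4$. Let $E^{(l)}$ be the product of the $E_j$ over sites with $P^l(i,j)>0$. For $l\le n$ these sites are pairwise nonadjacent, so the factors commute. Define
$$c_i^{(n)}=E^{(n)}\cdots E^{(1)}c_i.$$
Apply the single-site factors one at a time, in the same order relative to each $i$. Telescoping gives
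$$c_i-c_i^{(n)}=\sum_jf_{ij},\qquad E_jf_{ij}=0,\qquad |f_{ij}|\le C\delta. \tag{3}$$
The function $f_{ij}$ depends only on heights within distance $n+1$ of $i$, and it vanishes if $j$ is farther than $n$ from $i$.

The *depth-$n$ rule* is
$$b'_i=b_i-\sum_jf_{ji},\qquad d_{ij}=f_{ij}-f_{ji},\qquad c'_i=c_i^{(n)}.$$
It satisfies Eq. (1) exactly, and depth zero is nearest-neighbor lifting. To see that its rates are positive, use $E_ib'_i=0$ to write
$$G_t=\sum_{u\le t<u'}p(u)p(u')\,[b'_i(u)-b'_i(u')]. \tag{4}$$
For $b'=b$, each bracket is at least $2KD$. The correction changes it by $O(\delta)$. Hence every move rate differs from its nearest-neighbor value by a factor $1+O(\delta/K)$, and it is positive for small $K$.

Appendix A shows that, uniformly in $h$,
$$c_i^{(n)}=-4\pi\delta^{\alpha_n}\sin\!\big[2\pi(P^{n+1}h)_i\big]+O(\delta^{8/5}),\qquad \alpha_n=\sum_{l=0}^nP^{2l}(0,0), \tag{5}$$
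where $\alpha_n$ is evaluated on $\mathbb Z^d$. The limit $\alpha_\infty=\int_0^\infty e^{-t}I_0(t/d)^d\,dt$ decreases with $d$ by Jensen's inequality. It equals $1.51638\ldots$ in $d=3$ [12], so always $\alpha_\infty<1.52$.

### 2.3 Cumulative matching

Matching [6] keeps the nearest-neighbor move rates. Let $H$ be the running sum of the $c_i$ along a cyclic site order. Each level crossed upward by $H$ is paired with the next downward crossing of that level within $N-1$ sites. If $\ell_{ij}$ is the measure of the levels that pair $i$ with $j$, then
$$d_{ij}=\operatorname{sgn}(c_i)\ell_{ij},\qquad c'_i=c_i-\sum_jd_{ij}.$$
We use real levels without rounding. For this sampler we take $L$ to be a power of two and require every dyadic cube to be an interval of the order, as it is for the Hilbert order.

## 3 Measures of relaxation

Let $\varphi_1,\ldots,\varphi_D$ be the normalized sine and cosine modes of wavelength $L$ along the axes. Their $\Delta$-eigenvalue is $\omega=2-2\cos(2\pi/L)$. With $X_k=\varphi_k\cdot h$, the longest-wavelength structure factor is $S_1=|X|^2/D$.

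We multiply all rates by $N$. By Eqs. (A3) and (B1), one time unit then contains $N[1+o(1)]$ events on average as $K\to0$, so it is asymptotically one event sweep.

Let $\rho(t)$ be the normalized stationary autocorrelation function of $S_1$. Define
$$\tau(T)=\int_0^\infty e^{-t/T}\rho(t)\,dt,\qquad \tau_{\rm rel}=\inf\{T>0:\tau(T)\le T/2\},\qquad \tau_{\rm int}=\liminf_{T\to\infty}\tau(T).$$
For exponential decay, $\tau_{\rm rel}$ and $\tau_{\rm int}$ both equal the time constant.

In general $\rho$ is the characteristic function of a symmetric probability measure, and $\tau(T)/T$ is the mean of $(1+x^2T^2)^{-1}$ under that measure. Thus $\tau(T)/T$ decreases with $T$. Since $\min(1,4/u^2)\le5/(1+u^2)$, the average of $S_1$ over a run of length $T$ has variance at most $5\operatorname{Var}(S_1)\,\tau(T)/T$.

The static scales are the monopole activity $y$, the Debye screening length $\xi$ [11], and the Debye–Hückel structure factor $s_0$:
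$$y=\delta^{\alpha_\infty},\qquad \xi^{-2}=\frac{4\pi^2y}{K},\qquad s_0=\frac1{2K(\omega+\xi^{-2})}.$$
Note that $\log\xi$ is of order $1/K$.

Throughout, $d\ge3$, $n\ge0$, and $M>1$ are fixed, and $K\to0$. The positive constants $C$ and $\gamma$ depend only on $d,n,M$ and may change between lines. Every $o(1)$ is uniform in $T>0$ and in the stated range of $L$.

## 4 Results

### 4.1 Relaxation under the local rules

Put
$$\tau_\pm=A_\pm\,\delta^{\alpha_n}s_0,$$
where $A_-=A_+=(4\pi/D)\cot(\pi/D)$ for $n=0$, and $A_-=\pi$, $A_+=2\pi$ for $n\ge1$.

**Theorem 1.** *For the depth-$n$ rule and every $L\ge\xi^{1/M}$,*
$$\tau(T)\ge[1-o(1)]\frac{T\tau_-}{T+\tau_-}. \tag{6}$$
*If also $L\le\xi^M$, then*
$$\tau(T)\le[1+o(1)]\frac{T\tau_+}{T+\tau_+}+\frac CK+\xi^{-\gamma}T. \tag{7}$$
*For random-site heat bath, Eq. (6) holds with $\tau_-$ replaced by $KDs_0$.*

Equation (6) bounds both $\tau_{\rm rel}$ and $\tau_{\rm int}$ from below by $[1-o(1)]\tau_-$. Equation (7) gives $\tau_{\rm rel}\le[1+o(1)]\tau_++C/K$.

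For $\xi\le L\le\xi^M$ we have $s_0\asymp1/y$, and therefore
$$\tau_{\rm rel}\asymp(\xi^2\log\xi)^{p_n},\qquad p_n=1-\frac{\alpha_n}{\alpha_\infty}. \tag{8}$$
Simple random walk visits its starting point for the last time at step $2l$ with probability $P^{2l}(0,0)/\alpha_\infty$. Hence $p_n$ is the probability of a return after step $2n$. The dynamic exponent is $z=2p_n$, and on the cubic lattice it takes the following values.

| Sampler | Exponent $z$ |
|---|---|
| Heat bath | at least $2$ |
| Nearest-neighbor lifting | $0.681$ |
| Depth 1 | $0.461$ |
| Depth 2 | $0.370$ |
| Depth $n\to\infty$ | $O(n^{-1/2})$ |

For nearest-neighbor lifting, Eqs. (6) and (7) agree to leading order and determine the whole limiting autocorrelation function.

**Corollary.** *For $n=0$ and $\xi^{1-p_0+1/M}\le L\le\xi^M$, we have $\rho(t\tau_+)\to e^{-t}$, uniformly for bounded $t\ge0$.*

Indeed, $K\tau_+\to\infty$ in this range, so the Laplace transform of $\rho(t\tau_+)$ tends to $1/(1+\lambda)$ for every $\lambda>0$. Taking $\lambda$ large shows that the rescaled spectral measures are tight. Uniqueness of the Laplace transform identifies every limit as the Cauchy law, which proves the claim.

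If in addition $d=3$ and $L/\xi\to\infty$, the time constant is
$$\tau_+\sim\frac1{4\sqrt3\,\pi}\exp\frac{\pi^2(\alpha_\infty-1)}{6K},\qquad \frac{\pi^2(\alpha_\infty-1)}6=0.849\ldots$$

### 4.2 Relaxation with cumulative matching

A reversal changes the sign of the velocity of a long-wavelength mode. A transfer over a distance $r\ll L$ changes that velocity by only a fraction of order $r/L$ of its typical size. Most residuals are matched over short distances, which gives the following bound.

**Theorem 2.** *For cumulative matching as specified in Sec. 2.3, and $\xi^{1/M}\le L\le\xi^M$,*
$$\tau(T)\le\frac{C}{K(1+L^2/\xi^2)}+\xi^{-\gamma}(1+T).$$

Thus $\tau_{\rm rel}=O(\log\xi)$ throughout this range. If $\xi^{1+1/M}\le L\le\xi^M$, then $\tau_{\rm rel}\le\xi^{-\gamma}$, and a stationary run of one sweep yields at least $\xi^{\gamma}$ effective samples of $S_1$.

Event counts omit the search cost. A balanced binary tree that stores sums and extremal partial sums of the residuals performs each update and search in $O(\log N)=O(\log\xi)$ arithmetic operations, so this cost does not restore a power of $\xi$.

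## 5 Discussion and conclusions

In the weak-coupling limit, nearest-neighbor lifting lowers the dynamic exponent of $S_1$, and its residual stops the improvement exactly at $2p_0$. The depth-$n$ rules pass this limit with no search and with handoffs of bounded length. They evade the minimum reversal rate of Ref. [6] because that minimum holds for prescribed currents.

These exponents refer to $\xi$ and differ from the size slopes fitted at fixed $K$ in Ref. [6]. Theorem 2 nevertheless suggests an origin for the negative slopes seen there with matching. Its leading term falls as $L^{-2}$ once $\omega\ll\xi^{-2}$, and $\xi$ is about 36 and 12 at the simulated couplings $K=0.2$ and $0.25$. This comparison is heuristic, since our proofs require $K$ to be sufficiently small.

Three limitations remain. The upper bounds allow a fraction $O(\xi^{-\gamma})$ of the variance to relax arbitrarily slowly, so they do not bound $\tau_{\rm int}$ or the mixing time. We have not shown that the depth-$n$ rule is optimal among all rules of its range. We have also not implemented it, and its nested conditional averages increase the cost of an event by an amount that depends on $n$ and $K$.

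## Appendix A: Conditional laws of a site and of a bond

In all appendices $L\ge\xi^{1/M}$. The symbol $\eta$ denotes any quantity that is $O(\xi^{-\gamma})$, and fixed powers of $1/K$ can be absorbed into it. We write $\beta=\pi^2/K$, $s=\langle S_1\rangle=\langle X_k^2\rangle$, and $\nabla_i^\pm f=f(h\pm e_i)-f(h)$.

**One site.** With $x=(Ph)_i$ we have $p(t)\propto e^{-KD(t-x)^2}$. Poisson summation gives
$$E_ie^{2\pi\mathrm i\theta h_i}=\frac1{\vartheta(x)}\sum_{l\in\mathbb Z}\delta^{(\theta+l)^2}e^{2\pi\mathrm i(\theta+l)x},\qquad \vartheta(x)=\sum_l\delta^{l^2}e^{2\pi\mathrm ilx}. \tag{A1}$$
The normalization of $p$ is proportional to $\vartheta$. Its first two logarithmic derivatives give
$$c_i=-4\pi\delta\sin2\pi x+O(\delta^2),\qquad 2KD\operatorname{Var}_ih_i=1+O(\delta/K). \tag{A2}$$

For every sampler in Sec. 2 and every fixed $k$, uniformly in the other heights,
$$E_ir_i^\pm=1+\eta,\qquad \operatorname{Var}_if\le\frac{1+\eta}{2KD}E_i\big[r_i^+(\nabla_i^+f)^2\big],\qquad E_i(r_i^\pm)^k\le1+o(1). \tag{A3}$$
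It suffices to prove this for nearest-neighbor rates. Equation (4) then reads
$$G_t=2KD\sum_{u\le t<u'}p(u)p(u')(u'-u).$$
Summing over $t$ gives $E_ir_i^\pm=2KD\operatorname{Var}_ih_i$. The second claim is a standard Stein-kernel inequality [13]. It follows by inserting
$$[f(u')-f(u)]^2\le(u'-u)\sum_{u\le t<u'}[f(t+1)-f(t)]^2$$
into $\operatorname{Var}_if=\sum_{u<u'}p(u)p(u')[f(u')-f(u)]^2$.

For the third claim, write
$$G_t=\sum_{u>t}KD[2(u-x)-1]\,p(u)+(KD-c_i)\sum_{u>t}p(u).$$
Since $z\le e^z-1$, the first sum is at most $\sum_{u>t}[p(u-1)-p(u)]=p(t)$. For $t\ge x$ the second term is at most $C\sqrt K\,p(t)$. Reflection gives the same bound for $r_i^-$ when $t\le x$. Hence $r_i^\pm\le1+C\sqrt K+|b_i|$, and $E_i|b_i|^k=O(K^{k/2})$ finishes the proof.

**The averaged residual.** For $0<\theta\le1/D$, Eq. (A1) gives
$$E_je^{2\pi\mathrm i\theta h_j}=\delta^{\theta^2}e^{2\pi\mathrm i\theta(Ph)_j}+O(\delta^{25/36}).$$
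Apply this with $\theta=P^l(i,j)\le1/D$ to the conditionally independent heights averaged by $E^{(l)}$. Since $\sum_jP^l(i,j)^2=P^{2l}(0,0)$,
$$E^{(l)}e^{2\pi\mathrm i(P^lh)_i}=\delta^{P^{2l}(0,0)}e^{2\pi\mathrm i(P^{l+1}h)_i}+O(\delta^{25/36}).$$
Induction from Eq. (A2) proves Eq. (5), because $1+25/36>8/5$.

**One bond.** Write a function of $(h,i)$ as a vector $u=(u_i(h))$. The Dirichlet form of the event chain is
$$\mathcal E(u)=\frac12\sum_i\big\langle r_i^+(\nabla_i^+u_i)^2\big\rangle+\frac14\sum_{i,j}\big\langle(|a_{ij}|+|d_{ij}|)(u_i-u_j)^2\big\rangle$$
on functions even in $\epsilon$. On odd functions it is $\mathcal E(\epsilon u)=\mathcal E(u)+\sum_i\langle|c'_i|u_i^2\rangle$. Even and odd functions are orthogonal for $\mathcal E$.

Although handoff rates can vanish, for each bond $e=\{i,j\}$ there is a function $m_e$, independent of $h_i$ and $h_j$, such that
$$\sum_e\sum_{i\in e}\langle(u_i-m_e)^2\rangle\le\frac CK\mathcal E(u),\qquad\text{and hence}\qquad\langle u\cdot\Delta u\rangle\le\frac CK\mathcal E(u). \tag{A4}$$

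To prove this, let $E_e$ average over $h_i$ and $h_j$. Their conditional law is a Gaussian of correlation $1/D$ restricted to $\mathbb Z^2$. Each marginal is Gaussian up to a factor $\vartheta=1+O(\delta)$. Riemann sums of mesh $\sqrt K$ therefore give
$$\sum_{t,t'}\frac{p(t,t')^2}{p(t)p(t')}-1\longrightarrow\frac1{D^2-1},$$
uniformly in the center. By Cauchy–Schwarz, any function of $h_i$ and any function of $h_j$ have correlation at most $1/5$ in absolute value.

Put $u'=E_iu_i$, $u''=E_ju_j$, $m_e=E_e(u'+u'')/2$, and $\Sigma=E_e[(u'-m_e)^2+(u''-m_e)^2]$. The correlation bound gives $E_e(u'-u'')^2\ge4\Sigma/5$. Every single-site conditional probability is at most $C\sqrt K$, so the event $h_i=h_j$ contributes at most $C\sqrt K\,\Sigma$ to this average. Consequently
$$\Sigma\le2E_e\big[\mathbf 1_{h_i\ne h_j}(u'-u'')^2\big]\le6E_e\big[(u_i-u')^2+(u_j-u'')^2+|h_i-h_j|(u_i-u_j)^2\big].$$
Summing over bonds and using Eq. (A3) proves Eq. (A4).

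**A gap for odd functions.** For the depth-$n$ rule and $e=\{i,j\}$,
$$2A_--o(1)\le\delta^{-\alpha_n}E_e|c'_i|\le2A_++o(1). \tag{A5}$$
For $n=0$, Eq. (A1) shows that $h_j$ is asymptotically uniform modulo $D$, and the mean of $|\sin(2\pi l/D)|$ over $l$ is $(2/D)\cot(\pi/D)$. For $n\ge1$, $(P^{n+1}h)_i$ contains exactly one of $h_i,h_j$, with a coefficient in $(0,1/D]$. By Eq. (A1), the squared sine in Eq. (5) has conditional mean $1/2+o(1)$. The bounds $\sin^2\le|\sin|\le1$ give Eq. (A5).

Choose a bond $e(i)\ni i$ for each site. Replace $u_i$ by $m_{e(i)}$, apply Eq. (A5), and replace it back. Using Eq. (A4) and $|c'_i|\le C\delta^{\alpha_n}$, we obtain
$$\Big([2A_--o(1)]\delta^{\alpha_n}\sum_i\langle u_i^2\rangle\Big)^{1/2}\le\Big(\sum_i\langle|c'_i|u_i^2\rangle\Big)^{1/2}+C\Big(\frac{\delta^{\alpha_n}}K\mathcal E(u)\Big)^{1/2}.$$
Since $\delta/K\to0$,
$$\mathcal E(\epsilon u)\ge[2A_--o(1)]\,\delta^{\alpha_n}\sum_i\langle u_i^2\rangle. \tag{A6}$$

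## Appendix B: Monopoles and the covariance of the residual

**Lattice Gaussian bounds.** Let $\Delta^{-1}$ denote the pseudoinverse. By Poisson summation, a Gaussian sum over a lattice cannot increase when its center is moved away from the origin. Completing the square gives, for zero-sum $f$,
$$\langle e^{f\cdot h}\rangle\le e^{f\cdot\Delta^{-1}f/(4K)}. \tag{B1}$$
Because $\Delta^{-1}_{ii}\le C$ in $d\ge3$, the width $W_h^2=N^{-1}\sum_i(h_i-\bar h)^2$ satisfies $\langle W_h^4\rangle\le C/K^2$.

Regev and Stephens-Davidowitz proved that the characteristic function $\chi$ of a centered lattice Gaussian satisfies $\chi(u)^2\chi(u')^2\le\chi(u+u')\chi(u-u')$ [14]. Its fourth-order expansion gives $\operatorname{Cov}(X_k^2,X_l^2)\ge2\langle X_kX_l\rangle^2$. Hence
$$\operatorname{Var}S_1\ge2s^2/D. \tag{B2}$$

Let $\mathbb P$ be the Coulomb gas on zero-sum $q\in\mathbb Z^V$ with weight $e^{-\beta q\cdot\Delta^{-1}q}$, and let $\mathbb E$ be its expectation. Poisson summation gives
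$$\langle e^{\mathrm it\cdot g}\rangle=e^{-t\cdot\Delta t/(4K)}\,\mathbb E\,e^{-\pi t\cdot q/K},\qquad t\in\mathbb R^V. \tag{B3}$$
For $\Lambda\subsetneq V$, let $\Delta_\Lambda$ be the principal submatrix of $\Delta$. Then
$$\mathbb P(q|_\Lambda=m)\le e^{-\beta m\cdot\Delta_\Lambda^{-1}m}. \tag{B4}$$
Indeed, this event is a coset of the lattice $\{q|_\Lambda=0\}$. In the norm defined by $\Delta^{-1}$, the squared distance of its affine span from the origin is at least
$$\sup_{\operatorname{supp}t\subset\Lambda}(2t\cdot m-t\cdot\Delta t)=m\cdot\Delta_\Lambda^{-1}m.$$
After this factor is extracted, the shifted sum is at most the unshifted one.

**The density of monopoles.** Suppose that $\Gamma$ is positive definite on $\Lambda\subseteq V$ and $\Gamma^{-1}\le\Delta_\Lambda+1/10$. For integer $m$ with $|m|_1\ge2$,
$$e^{-\beta m\cdot\Gamma m}\le\delta^{8/5+|m|_1/200}. \tag{B5}$$
To see this, use $m\cdot\Gamma m\ge(m\cdot t)^2/(t\cdot\Gamma^{-1}t)$. Take $t=\operatorname{sgn}m$ on two sites of the support, or on its only site. This gives $Dm\cdot\Gamma m\ge2D/(D+1.1)\ge1.69$. Taking $t=m$ gives $Dm\cdot\Gamma m\ge0.49|m|_1$. Average these bounds with weights $0.98$ and $0.02$.

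Fix $R=\lceil\xi^{\gamma_0}\rceil$, with $\gamma_0>0$ so small that $R\le\sqrt L$ and $(2R+1)^d\le\delta^{-1/1000}$. Let $\Lambda$ be the cube of radius $R$ about $j$. Counting walks of length at most $R$ gives $D\Delta_\Lambda^{-1}(j,j)\ge\alpha_\infty-CR^{-1/2}$. Summing Eq. (B4) with the help of Eq. (B5), we find
$$\mathbb P(q_j=-1)\le(1+\eta)y+\delta^{8/5}(1+3\delta^{1/200})^{|\Lambda|}\le(1+\eta)y. \tag{B6}$$
Together with Eq. (B4) for one site, this gives $\mathbb Eq_j^2\le Cy$.

**Covariances.** Let $\sigma=2KD\langle\operatorname{Var}_ih_i\rangle=1+\eta$, and let $\kappa=\langle b_ic_j\rangle$ for neighbors $i,j$. For zero-sum $f$,
$$\langle b_i\,(f\cdot h)\rangle=-\sigma f_i. \tag{B7}$$
We have $E_ib_i=0$, and $c_j$ depends on $h_i$ only if $i$ and $j$ are neighbors. Using $b=-2Kg+c$, we obtain
$$\langle bb^{\mathsf T}\rangle=2K\sigma\Delta+\kappa(D-\Delta). \tag{B8}$$

By Eq. (A2), $c_j=4\pi\delta\sin(2\pi g_j/D)+O(\delta^2)$. Differentiating Eq. (B3) in $t_i$ at $t=2\pi e_j/D$ gives
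$$\kappa=8\pi^2\,\mathbb E\big[(D^{-1}-q_i)\delta^{2+2q_j}\big]+O(\delta^2).$$
By Eq. (B4), the contribution of $(q_i,q_j)=(l,m)$ is at most
$$C(1+|l|)\,\delta^{\,1+(m+1)^2+(Dl+m)^2/(D^2-1)}$$
in absolute value. The exponent grows quadratically and is at least $12/7$, except at $(0,-1)$. Thus Eq. (B6) gives
$$-C\delta^{8/5}\le D\kappa\le(1+\eta)8\pi^2y.$$
Equation (B8), followed by Cauchy–Schwarz in Eq. (B7), now yields
$$\langle(\varphi_k\cdot b)^2\rangle\le(1+\eta)/s_0,\qquad s\ge(1-\eta)s_0. \tag{B9}$$

The second derivative of Eq. (B3) at zero gives $4K^2\langle g_i^2\rangle=2KD-4\pi^2\mathbb Eq_i^2$. Orthogonality of $b_i$ and $c_i$ gives $4K^2\langle g_i^2\rangle=2KD\sigma+\langle c_i^2\rangle$. Hence $0\le K(1-\sigma)\le Cy$. Expanding $c=b+2Kg$ and using Eqs. (B1), (B7), and (B8), we conclude that, as matrices,
$$\langle cc^{\mathsf T}\rangle\le2K(1-\sigma)\Delta+\kappa(D-\Delta)\le Cy. \tag{B10}$$

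## Appendix C: Screening on the torus

For $L\le\xi^M$ we prove
$$s\le(1+\eta)s_0,\qquad\langle|X|^4\rangle\le Cs_0^2,\qquad\pi(|X|^2>\beta^2s_0)\le e^{-\gamma\beta^2}. \tag{C1}$$
Screening at low activity is classical [11, 15], and we follow those works in passing to a sine-Gordon field. We include an argument because we need periodic boundaries and the sharp constant.

If $L\le\xi^{9/10}$, then $s_0=(1+\eta)/(2K\omega)$ and Eq. (B1) suffices. We may therefore assume $L>\xi^{9/10}$, so that $yN\ge\xi^{1/2}$.

**Smoothing.** Define
$$U=\Big(1-\frac\Delta{4D}\Big)^R,\qquad\Gamma=\frac1{4D}\sum_{l=0}^{R-1}\Big(1-\frac\Delta{4D}\Big)^l.$$
Then $\Delta\Gamma=1-U$, the matrix $\Gamma$ has range less than $R$, and $y':=e^{-\beta\Gamma_{ii}}=(1+\eta)y$. The inequality $(1-x)^R\le(1+Rx)^{-1}$ gives $\Gamma^{-1}\le\Delta+4D/R$, so Eq. (B5) applies.

Let $\phi=Uh+\zeta$, where $\zeta$ is an independent centered Gaussian with covariance $\Gamma U/(2K)$. The joint density is proportional to
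$$\exp\big[-K(h-\phi)\cdot\Gamma^{-1}(h-\phi)-K\phi\cdot\Delta U^{-1}\phi\big].$$
By Poisson summation, the density of $\phi$ modulo a common integer shift is proportional to
$$e^{-K\phi\cdot\Delta U^{-1}\phi}\,\Theta(\phi),\qquad\Theta(\phi)=\sum_{m\in\mathbb Z^V}e^{-\beta m\cdot\Gamma m+2\pi\mathrm im\cdot\phi}.$$

**Cluster expansion.** Split each $m$ into polymers by joining sites of its support at distance less than $R$. The weight factorizes over polymers. We use the Kotecký–Preiss criterion in the form of Ref. [16]. Suppose that polymer weights $w$ satisfy
$$\sum_{m'\text{ incompatible with }m}|w(m')|e^{|m'|_1}\le|m|_1$$
for every $m$. Then the cluster expansion of the logarithm converges absolutely, and the clusters covering $i$ have total absolute weight at most $\sum_{m\ni i}|w(m)|e^{|m|_1}$.

At most $(CR^d)^k$ polymers with $|m|_1=k$ contain a given site. The criterion therefore holds for the reference weights $w(m)=\delta^{|m|_1/400}$, and the last sum is at most one.

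Consider a cluster other than a single unit charge, and let $k$ be the sum of $|m|_1$ over its polymers. By Eq. (B5) and $y'\le\delta$, its weight is at most $\delta^{8/5+k/400}$ times its reference weight in absolute value. Two derivatives in $\phi$, summed over one index, cost at most $4\pi^2k^2$. Hence
$$\log\Theta=2y'\sum_i\cos2\pi\phi_i+\mathcal R,\qquad|\mathcal R|\le N\delta^{8/5},\qquad\|\operatorname{Hess}\mathcal R\|\le\delta^{8/5}. \tag{C2}$$

**Restriction to one well.** By Eq. (B1), $\phi_i-\bar\phi$ is sub-Gaussian with variance parameter
$$\frac{(U\Delta^{-1})_{ii}}{2K}\le C\beta\int_{\mathbb R^d}\frac{e^{-\gamma R|k|^2}}{|k|^2}\,dk\le C\beta R^{-1/2}.$$
Put $t=R^{-1/8}$. Since $N\le e^{C\beta}$, we have $\max_i|\phi_i-\bar\phi|\le t$ outside an event of probability $e^{-\beta^2}$.

Given such a profile $\phi-\bar\phi$, Eq. (C2) shows that $\bar\phi\in[-\frac12,\frac12]$ has density proportional to $\exp\{2y'N[\cos2\pi\bar\phi+O(t)]\}$. The conditional probability that $|\bar\phi|>t^{1/4}$ is therefore at most $t^{-1}e^{-\gamma yN\sqrt t}\le e^{-\beta^2}$. Thus $\phi$ has a representative in the cube $\|\phi\|_\infty\le2t^{1/4}$ with probability at least $1-2e^{-\beta^2}$.

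On this cube the density is even, and its negative logarithm has Hessian at least $B=2K\Delta+(1-\eta)8\pi^2y$. The Brascamp–Lieb inequality [17] states that such a Hessian bound on a convex set implies $\operatorname{Var}(f\cdot\phi)\le f\cdot B^{-1}f$. Applying it to all exponential tilts shows that, conditionally on the cube, $\varphi_k\cdot\phi$ is sub-Gaussian with variance parameter $(1+\eta)s_0$.

By Eq. (B1) and Cauchy–Schwarz, the complement of the cube contributes at most $e^{-\gamma\beta^2}$ to the second and fourth moments. Finally,
$$\varphi_k\cdot\phi=(1-\eta)X_k+\varphi_k\cdot\zeta,$$
and the last term has variance at most $R/K\le\eta s_0$. This proves Eq. (C1).

We record one consequence. If $Z\ge0$ and $\langle Z^2\rangle\le e^{C\beta}$, splitting at $|X|^2=\beta^2s_0$ gives
$$\langle|X|^2Z\rangle\le2\beta^2s\langle Z\rangle+e^{-\gamma\beta^2}. \tag{C3}$$
Every $Z$ used below satisfies this hypothesis, by Eq. (B1) and $N\le e^{C\beta}$.

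## Appendix D: Resolvent bounds and the local rules

We use the standard variational method for nonreversible resolvents [18]. Write the generator as $Q=Q_s+Q_a$, its symmetric and antisymmetric parts in $L^2(\mu)$. Since time reversal flips $\epsilon$, $Q_s$ preserves parity in $\epsilon$ and $Q_a$ changes it.

Let $(\cdot,\cdot)$ be the inner product of $L^2(\mu)$. Put $\lambda=1/T$, $F=S_1-s$, $f=(\lambda-Q)^{-1}F$, and $\|u\|_\lambda^2=\lambda\|u\|^2+\mathcal E(u)$. Then
$$\tau(T)\|F\|^2=(F,f)\ge\|f\|_\lambda^2. \tag{D1}$$
The inequality is Fatou's lemma applied to the mean-square increment of $f$ over a short time. A polynomially bounded function $w$ belongs to the domain of the adjoint generator, because all moments of $\mu$ are finite. For such $w$,
$$(w,F)=(w,f)_\lambda+(Q_aw,f). \tag{D2}$$

Let $v=\sum_kX_k\varphi_k$ be the projection of $h$ on the lowest modes. It satisfies
$$\sum_i\langle v_i^2\rangle=Ds,\qquad\nabla_i^\pm v_i=\pm\frac DN,\qquad|v_i|\le\frac{C|X|}{\sqrt N},\qquad|v_i-v_j|\le\frac{C|X|\operatorname{dist}(i,j)}{L\sqrt N}. \tag{D3}$$

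**Lower bound.** We have
$$\nabla_i^\pm F=\pm\frac2Dv_i+\frac1N=\pm\frac2DE_iv_i+O\Big(\frac{1+|h_i-E_ih_i|}N\Big).$$
Equation (A3) and $s\ge\gamma/K$ imply
$$\sum_i\big\langle(r_i^\pm)^k(\nabla_i^\pm F)^2\big\rangle\le[1+o(1)]\frac{4s}D,\qquad k=1,2. \tag{D4}$$
In particular, $\mathcal E(F)\le Cs$. Moreover,
$$Q_aF=\tfrac12N\epsilon\,(r_i^+\nabla_i^+F-r_i^-\nabla_i^-F).$$
By Eqs. (A6) and (D4),
$$(Q_aF,\epsilon u)^2\le[1+o(1)]\frac{2s}{DA_-\delta^{\alpha_n}}\,\mathcal E(\epsilon u).$$

Take $w=F$ in Eq. (D2). Its two terms involve the even and odd parts of $f$, respectively. Cauchy–Schwarz and Eq. (D1) give
$$\|F\|^2\le\Big(\lambda\|F\|^2+[1+o(1)]\frac{2s}{DA_-\delta^{\alpha_n}}\Big)\tau(T).$$
Equations (B2) and (B9) now prove Eq. (6).

For heat bath, $Q_a=0$. By Eqs. (A3) and (D4), the Dirichlet form of $F$ is $\sum_i\langle\operatorname{Var}_iF\rangle\le[1+o(1)]\,2s/(KD^2)$. The same argument proves its lower bound.

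**An upper bound for all the event chains.** Assume $L\le\xi^M$ from now on, and set $Y_k=X_k+s\,\varphi_k\cdot b'$. For $b'=b$, Eqs. (B7), (B9), and (C1) give
$$\langle Y_k^2\rangle\le s-2\sigma s+(1+\eta)s^2/s_0\le\eta s.$$
For the depth-$n$ rule, Eq. (3) shows that $b'-b$ and $c'-c$ have mean zero and covariance matrices of bounded range with entries $O(\delta^2)$. Since $\delta^2\le\eta y$ and $sy\le C$, the bound on $Y_k$ persists, and Eq. (B10) holds for $c^{(n)}$. In all cases Eq. (C3) gives
$$\|X\cdot Y\|\le\eta s. \tag{D5}$$

Take the odd test function $w=\theta(s/D)\epsilon v_i$, with $0\le\theta\le1$. Define
$$\Psi_i=c'_iv_i-\frac12\sum_jd_{ij}(v_j-v_i),\qquad\Psi^a_i=-\frac12\sum_ja_{ij}(v_j-v_i),\qquad\Phi=\Psi+\Psi^a.$$
With $\bar r_i=(r_i^++r_i^-)/2$, the even part of $Qw$ is $Q_aw=\theta[s\bar r_i+(sN/D)\Phi_i]$. Antisymmetry and Eq. (1) give $\sum_i\Phi_i=v\cdot b'$. Writing $\bar\Phi$ for the spatial mean of $\Phi$, we obtain the identity
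$$F+Q_aw=(1-\theta)F+\theta\Big[s(\bar r_i-1)+\frac{X\cdot Y}D+\frac{sN}D(\Phi_i-\bar\Phi)\Big]. \tag{D6}$$

Pair Eq. (D6) with an even function $u$, and write $\|\Phi\|_*^2=\Phi\cdot\Delta^{-1}\Phi$. The terms $s(E_i\bar r_i-1)$ and $X\cdot Y/D$ have norm at most $\eta s$. The term $s(\bar r_i-E_i\bar r_i)$ pairs only with $u_i-E_iu_i$, which Eq. (A3) controls. For the last term we use Eq. (A4). This gives
$$|(F+Q_aw,u)|\le(1-\theta+\eta)\|F\|\|u\|+C\theta s\Big[\frac{N^{-1}+\langle\|\Phi\|_*^2\rangle}K\,\mathcal E(u)\Big]^{1/2}. \tag{D7}$$

The estimate for $\Psi^a$ parallels the $H_{-1}$ bound on the drift in Ref. [9]. Subtract the spatial mean from $h$. For zero-sum $u$, summation by parts and $\Delta v=\omega v$ give
$$u\cdot\Psi^a=K\sum_{\{i,j\}}(h_i+h_j)(v_j-v_i)(u_j-u_i)-2K\omega\sum_iu_ih_iv_i,$$
where the first sum runs over bonds. By Eq. (D3) and $\omega|u|^2\le u\cdot\Delta u$, we have $\|\Psi^a\|_*\le CK\sqrt\omega\,W_h|X|$. Hence $\langle\|\Psi^a\|_*^2\rangle\le CK\omega s$.

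Next, put
$$J=\sum_i|c'_i|v_i^2+\frac14\sum_{i,j}|d_{ij}|(v_i-v_j)^2.$$
Equations (B1), (C1), and (D3) give
$$\|w\|_\lambda^2\le\frac{\theta^2s^2}{D^2}\Big[\frac{\lambda Ds}N+\frac CN+C\omega s+\langle J\rangle\Big]. \tag{D8}$$

Since $(w,F)=0$, Eq. (D2) gives $(F,f)=(F+Q_aw,f)+(w,f)_\lambda$. The two terms again involve opposite parities of $f$. Combining Eqs. (D7), (D8), (D1), and (B2) by Cauchy–Schwarz yields
$$\tau(T)\le(1-\theta)^2T+\theta^2\Big[\frac{\langle J\rangle}{2D}+\frac CK\langle\|\Psi\|_*^2\rangle\Big]+C\omega s+\eta(1+T). \tag{D9}$$
Here we have absorbed the term $\lambda s/N\le\eta/T$. It is at most $\sqrt\eta$ when $T\ge\sqrt\eta$, and otherwise $\tau(T)\le T\le\sqrt\eta$ holds trivially.

**The depth-$n$ rule.** Replace $v_i$ by $E_{e(i)}v_i$. The summed mean-square error is $O(1/(KN))=o(s)$. Equations (A5) and (D3) then give
$$\langle J\rangle\le[2A_++o(1)]\,\delta^{\alpha_n}Ds+C\delta\omega s.$$
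Expanding in the Fourier basis and using Eq. (B10) for $c^{(n)}$, we find
$$\langle\|c'\varphi_k\|_*^2\rangle\le Cy\,N^{-1}\operatorname{tr}\Delta^{-1}\le Cy,$$
where $c'\varphi_k$ is the pointwise product. The part of $\Psi$ containing $d_{ij}$ has squared $*$-norm at most $C\delta^2|X|^2/(\omega L^2)\le C\delta^2|X|^2$. By Eq. (C3),
$$K^{-1}\langle\|\Psi\|_*^2\rangle\le C\beta^3sy\le\eta\,\delta^{\alpha_n}s,$$
because $\alpha_n<\alpha_\infty$. The bracket in Eq. (D9) is thus at most $[1+o(1)]\tau_++C\omega s$. Choosing $\theta=T/(T+\tau_+)$ and using $\omega s\le1/(2K)$ proves Eq. (7) and completes the proof of Theorem 1. ∎

## Appendix E: Unmatched residuals in dyadic cubes

For $r=1,2,4,\ldots,L$, let $m_i^{(r)}$ be the measure of the levels at $i$ whose search leaves the dyadic cube of side $r$ without finding a recipient. Then $0\le m_i^{(r)}\le|c_i|\le C\delta$. Put $U_r=N^{-1}\sum_im_i^{(r)}$.

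Within one cube, the upward and downward crossings of a given level alternate. Only the first and last can lack a partner inside the cube. The sum of $m_i^{(r)}$ over the cube is therefore at most twice the oscillation of $H$ there.

We bound this oscillation by the Rademacher–Menshov argument. Every initial segment of the cube is a union of dyadic intervals of the order, with at most one of each length. For a fixed length, Eq. (B10) bounds the expected sum of the squared increments of $H$ over all these intervals by $Cyr^d$. There are $O(\beta)$ lengths, so
$$\langle U_r^2\rangle^{1/2}\le C\beta\sqrt y\,r^{-d/2}. \tag{E1}$$

Classify each transfer by the smallest dyadic cube that contains both endpoints. Transfers that leave the cube of side $r$ about $i$ have total measure at most $m_i^{(r)}$, and $|c'_i|\le m_i^{(L)}$. Equation (D3) gives
$$J\le C|X|^2\sum_r\frac{r^2}{L^2}U_r,\qquad|\Psi_i|\le\frac{C|X|}{\sqrt N}\sum_r\frac rL\,m_i^{(r)}. \tag{E2}$$
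By Eqs. (C3) and (E1), together with $sy\le C$ and $s\le C\beta L^2$,
$$\langle J\rangle\le C\beta^3s\sqrt y\,L^{-3/2}+\eta\le C\beta^4L^{-1/2}+\eta\le\eta.$$

For $\Psi$ we use the Sobolev inequality $\|u-\bar u\|_{2d/(d-2)}^2\le Cu\cdot\Delta u$, with unnormalized lattice norms. It follows from the continuum inequality by multilinear interpolation, and its constant is independent of $L$. By duality, $\|\Psi\|_*\le C\|\Psi\|_\nu$ with $\nu=2d/(d+2)$.

We have $\|m^{(r)}\|_\nu\le C\delta^{1-1/\nu}(NU_r)^{1/\nu}$ and $N^{1/\nu-1/2}=L$. Thus Eq. (E2) gives
$$\|\Psi\|_*\le C|X|\,\delta^{1-1/\nu}\sum_rr\,U_r^{1/\nu}.$$
By Jensen's inequality and Eq. (E1), the summand has $L^2(\pi)$ norm at most $C\beta y^{1/(2\nu)}r^{(2-d)/4}$. This is summable over dyadic $r$ because $d\ge3$. Equation (C3) now yields
$$\langle\|\Psi\|_*^2\rangle\le C\beta^4\,sy\,(\delta^2/y)^{1-1/\nu}+\eta\le\eta,$$
where the last step uses $\alpha_\infty<2$.

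Take $\theta=1$ in Eq. (D9). The remaining main term is
$$C\omega s\le\frac{C\omega}{K(\omega+\xi^{-2})}\le\frac C{K(1+L^2/\xi^2)},$$
which proves Theorem 2. ∎
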